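\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{\textsc{Optimal Jump Detection\\ from Rough to Multifractal Volatility}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
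In this paper, we determine how well the jumps of a discretely observed price can be detected when its volatility is unobserved and very rough. The continuous part is a driftless Brownian motion run with an independent log-normal clock (the log S-fBM model), with intermittency $\gamma^2<2$ and Hurst index $H\ge0$. The index is bounded away from $1/2$ and may depend on the sample size $n$. The jumps are independent compound Poisson, with a bounded density that is continuous and positive at the origin. We minimize the expected number of misclassified increments over all detectors. With known volatility, the optimum is that of the familiar threshold $\sqrt{3\sigma^2h\log(1/h)}$, $h=1/n$. With unknown volatility, there is a phase transition at $H\sim\log\log n/(2\log n)$: if $\gamma^2n^{-2H}\log n\,\log\log n\to\tau<\infty$, the constant $3$ is replaced by
\[
K(\tau)=\frac{6\,e^{\sqrt{1+3\tau}-1}}{1+\sqrt{1+3\tau}}.
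\]
We also find the exponent of the minimal risk for every limit of $H\log n$. In the multifractal case $H=0$, the minimal risk is of exact order $n^{-8/(4+\gamma^2)^2}$, and this order is attained by a threshold proportional to the power $2/(4+\gamma^2)$ of a local variance estimate. A detector that uses no model parameter comes arbitrarily close to the optimal constant and to the optimal exponent.
\end{abstract}

\section{Introduction}

We consider a log-price of the form
\begin{equation}\label{eq:model}
X_t=W_{M([0,t])}+\sum_{j=1}^{N_t}\zeta_j,\qquad 0\le t\le1,
\end{equation}
observed with time step $h=1/n$. Here $W$ is a Brownian motion, the sum is a compound Poisson process, and $M$ is a random measure, which equals $\sigma_t^2dt$ when a spot volatility exists. The standard way to find the jumps of $X$ is to flag the increments whose size exceeds a threshold \citep{Mancini2009,LeeMykland2008}. A large increment may, however, come from a short burst of volatility, and \cite{COP2014} argue that many of the jumps reported at the usual frequencies are of this kind. Our question is how well any method can tell the two apart.

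\cite{FLN2013} proposed to judge a threshold by its expected number of misclassified increments, and showed that the optimal one is $\sqrt{3\sigma^2h\log(1/h)}$ to first order. Our starting point is the work of \cite{FLLN2018}, who allow time-varying coefficients and compute the second-order term. Their threshold is optimal given the volatility path. To implement it, they insert a kernel estimate of the spot volatility, and their simulations in a Heston model come close to an oracle that knows the true path. Related results on threshold selection for the realized variance are in \cite{FLM2019} and \cite{BFLH2023}; the latter allow any fixed c\`adl\`ag volatility that stays away from zero. These local thresholds rest on the premise that nearby increments reveal the variance of the increment being classified.

The empirical literature puts this premise in doubt. \cite{GJR2018} find that log-volatility behaves like a fractional Brownian motion with Hurst index $H$ near $0.1$. \cite{WMB2022} find similar values for stock indices, but values close to zero for individual stocks. At $H=0$ their model becomes the multifractal random walk of \cite{BDM2001}, which has no spot volatility at all. Since $h^H$ is far from zero for such $H$ and realistic $h$, a limit taken at fixed $H$ may be misleading. We therefore let $H$ depend on $n$. Nearby problems have been studied: \cite{DRR2010} test an It\^o semimartingale against a multifractal process, and \cite{BS2023} test for jumps in an observed fractional process. We know of no earlier result on the misclassification risk that is uniform in $H$ or covers $H=0$.

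We work in the model of \cite{WMB2022}, with independent jumps and without drift or leverage, and we minimize the risk over all detectors. Our first result locates the point where the classical theory stops. Let $\gamma^2$ be the intermittency of the volatility and let $\tau$ be the limit of $\gamma^2n^{-2H}\log n\log\log n$. The oracle can be matched if and only if $\tau=0$, which includes every fixed $H>0$. For finite $\tau$, the constant $3$ becomes the explicit constant $K(\tau)$ of the abstract, and no detector improves on local thresholding. Ignoring the transition is costly. When $\tau\ge1$, any detector that misses as few jumps as the oracle has an expected number of false alarms that grows like a power of $n$.

Our second result gives the exponent of the minimal risk for every limit of $H\log n$. The loss relative to the oracle is a power of $n$ exactly when this limit is finite. The thresholds that approach the optimal exponent have a new form: they are proportional to a power of the local variance that is smaller than $1/2$. At $H=0$ we obtain the exact order $n^{-8/(4+\gamma^2)^2}$. Finally, we show that the optimal constant and the optimal exponent can both be approached without knowing any parameter.

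The proofs rely on the theory of Gaussian multiplicative chaos \citep{Kahane1985,RV2014}, on the scale decomposition of \cite{BM2003} and \cite{WMB2022}, and, at $H=0$, on the power tail found by \cite{BJ2014} and extended by \cite{Wong2020}. The moment recursion that we use near $H=0$ is in the spirit of the classical arguments for multiplicative cascades.

Section \ref{sec:rough} sets out the model and establishes the phase transition. Section \ref{sec:multi} treats the multifractal limit, and Section \ref{sec:impl} gives the data-driven detector. Section \ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{The Optimal Threshold under Rough Volatility}\label{sec:rough}

\subsection{The Model and Assumptions}

Write $L=\log n$, $t_i=ih$, and $I_i=(t_{i-1},t_i]$. Fix $\gamma\in(0,\sqrt2)$ and $\bar H\in(0,1/2)$, and let $H=H_n\in[0,\bar H]$. Put
\[
v(r)=\gamma^2e^{-2Hr},\qquad \rho(t)=(1-|t|)_+ .
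\]
Let $\{\omega_s(t):s\ge0,\ t\in\mathbb R\}$ be the centered Gaussian field with
\begin{equation}\label{eq:cov}
\Ex[\omega_s(t)\omega_{s'}(t')]=\frac{\gamma^2\rho(t-t')}{1-2H}+\int_0^{s\wedge s'}v(r)\,\rho\big(e^r(t-t')\big)\,dr,
\end{equation}
and let $V(s)=\Var\,\omega_s(t)$. Thus $\omega_s$ collects the fluctuations of the log-variance on time scales above $e^{-s}$, and $v(L)=\gamma^2n^{-2H}$ is their strength at the sampling scale.

\begin{assumption}\label{as:vol}
The measure $M$ is the limit of $e^{\omega_s(t)-V(s)/2}dt$ as $s\to\infty$.
\end{assumption}

This is the log S-fBM measure of \cite{WMB2022}, with unit mean and unit correlation length. If $H>0$, then $M(dt)=\sigma_t^2dt$ with $\sigma_t^2=e^{\omega_\infty(t)-V(\infty)/2}$, and
\begin{equation}\label{eq:covH}
\Ex[\omega_\infty(0)\omega_\infty(t)]=\frac{\gamma^2(1-|t|^{2H})_+}{2H(1-2H)}.
\end{equation}
On $[0,1]$, the increments of $\log\sigma^2$ are therefore those of a multiple of a fractional Brownian motion. If $H=0$, then $M$ is the Gaussian multiplicative chaos with kernel $\gamma^2\log_+(1/|t|)$.

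\begin{assumption}\label{as:jump}
The process $N$ is Poisson with intensity $\lambda>0$. The $\zeta_j$ are i.i.d.\ with a bounded density $f$ that is continuous and positive at $0$. The field $\omega$, $W$, $N$, and $\{\zeta_j\}$ are independent, and $\lambda$ and $f$ do not depend on $n$.
\end{assumption}

Both assumptions are in force throughout. With $m_i=M(I_i)$, the increments are
\[
\Delta_iX=\sqrt{m_i}\,Z_i+\Delta_iJ,
\]
where $J$ is the jump part and the $Z_i$ are i.i.d.\ standard normal, independent of $(\omega,J)$.

A \emph{detector} is any measurable map $d=(d_1,\dots,d_n)$ from the $n$ increments to $\{0,1\}^n$. Its expected numbers of false alarms and of missed detections are
\[
\FA(d)=\sum_{i=1}^n\Px(d_i=1,\ \Delta_iN=0),\qquad \MD(d)=\sum_{i=1}^n\Px(d_i=0,\ \Delta_iN\ne0).
\]
The risk $R(d)=\FA(d)+\MD(d)$ is the loss function of \cite{FLN2013}. Let $R_n^*$ be its infimum over all detectors, which may depend on $(\gamma,H,\lambda,f)$. Let $R_n^{or}$ be the infimum when $d$ may also depend on $M$. The natural unit for both is
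\[
r_n=2\lambda f(0)\sqrt{L}\;\Ex\sqrt{m_1}.
\]

A threshold detector has the form $d_i=\mathbf 1_{\{|\Delta_iX|>B_i\}}$. Our feasible thresholds use the local variance estimate
\[
\widehat S_{i,k}=\frac1k\sum_{j\in\mathcal N_i}(\Delta_jX)^2,\qquad
\mathcal N_i=\begin{cases}\{i-k-1,\dots,i-2\},& i>k+1,\\ \{i+2,\dots,i+k+1\},& i\le k+1.\end{cases}
\]

\subsection{Optimal Threshold and Its Phase Transition}

When the volatility is known, roughness does not affect the constant $3$.

\begin{proposition}[\textbf{The Oracle Risk}]\label{prop:oracle}
For every sequence $H_n$, we have $R_n^{or}\sim\sqrt3\,r_n$.
\end{proposition}

When the volatility is unknown, the relevant quantity is
\[
\tau_n=\gamma^2n^{-2H}\log n\,\log\log n .
\]
For $0\le\tau<\infty$, define
\begin{equation}\label{eq:K}
x_\tau=\sqrt{1+3\tau}-1,\qquad K(\tau)=\frac{6\,e^{x_\tau}}{2+x_\tau},
\end{equation}
and let $K(\infty)=\infty$. The function $K$ is continuous and strictly increasing, with $K(0)=3$.

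\begin{theorem}[\textbf{Phase Transition of the Optimal Threshold}]\label{thm:transition}
Suppose that $\tau_n\to\tau\in[0,\infty]$. Then
\begin{equation}\label{eq:main}
\frac{R_n^*}{r_n}\longrightarrow\sqrt{K(\tau)} .
\end{equation}
In particular, $R_n^*\sim R_n^{or}$ if and only if $\tau=0$. More precisely:
\begin{enumerate}
\item[(i)] Let $\tau<\infty$ and $K>K(\tau)$. Then $r_n\sim2\lambda f(0)\Ex[\sigma_0]\sqrt{hL}=n^{-1/2+o(1)}$, and the threshold
\begin{equation}\label{eq:Bsqrt}
B_i=\sqrt{K\,\widehat S_{i,k}\log(1/h)},\qquad k=\lceil L\log L\rceil,
\end{equation}
satisfies $\MD\le(\sqrt K+o(1))\,r_n$ and $\FA=o(r_n)$.
\item[(ii)] Let $K>0$, $\eta\ge0$, and $x\ge0$ satisfy $Ke^{-x}+x^2/\tau+2\eta<3$, with the convention $0/0=0$. Then every sequence of detectors satisfies
\[
\MD+n^{-\eta}\,\FA\ge(\sqrt K-o(1))\,r_n .
\]
\end{enumerate}
\end{theorem}

The limit $\tau$ is positive and finite only when $H=(\log\log n+\log\log\log n+O(1))/(2\log n)$. Part (ii) also quantifies the cost of aiming at the classical performance beyond this point, whichever kernel, bandwidth, or iteration is used.

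\begin{corollary}[\textbf{Spurious Jumps Are Unavoidable}]\label{cor:spurious}
Suppose that $\tau_n\to\tau\in(0,\infty]$ and that a sequence of detectors satisfies $\MD\le(1+o(1))R_n^{or}$. Then $\FA\ge n^{\eta}R_n^{or}$ for some $\eta>0$ and all large $n$. If $\tau\ge1$, then $\FA\ge n^{\eta'}$ for some $\eta'>0$ and all large $n$.
\end{corollary}

\begin{remark}
Formula \eqref{eq:K} has a simple heuristic explanation. The data cannot resolve the volatility on scales shorter than about $1/v(L)$ increments. These scales contribute to the log-variance a Gaussian term $\xi$ of variance about $v(L)\log L\approx\tau/L$. Although $\xi\to0$, its large deviations have the same speed as those of $Z_i$:
\[
\Px(Z_i^2e^{\xi}>KL)=n^{-\min_x(Ke^{-x}+x^2/\tau)/2+o(1)} .
\]
False alarms and missed jumps balance when this probability is $n^{-3/2}$, that is, when $K=K(\tau)$. Consistency of the spot volatility estimator is thus not enough to justify a plug-in threshold.
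\end{remark}

\begin{remark}
One year of five-minute returns gives $n=19656$ and $\log\log n/(2\log n)\approx0.12$, which is close to the Hurst indices reported for stock indices. For this $n$, the values $\gamma^2=0.1$ and $H=0.05$ give $\tau_n\approx0.84$ and $K(\tau_n)\approx5.0$. Our error terms decay slowly, so these figures are only indicative.
\end{remark}

\section{The Optimal Threshold near the Multifractal Limit}\label{sec:multi}

Theorem \ref{thm:transition} shows that $R_n^*/R_n^{or}\to\infty$ when $\tau=\infty$. Once $H$ is of order $1/\log n$, the loss comes from bursts of volatility that lie inside a single sampling interval and leave its neighbors unaffected.

\subsection{The Exponent of the Minimal Risk}

Suppose that $H\log n\to c\in[0,\infty]$. For $r>0$, let $u(r)=\gamma^2e^{-2cr}$ be the limit of $v(rL)$; it vanishes if $c=\infty$. For $p\ge1$, define
\begin{equation}\label{eq:Lambda}
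\cV=\int_0^1u(r)\,dr,\qquad \Lambda(p)=(p-1)\int_1^\infty\Big(\frac{p\,u(r)}2-1\Big)_+dr .
\end{equation}
If $0<c<\infty$, then $\Lambda(p)=(p-1)(y-1-\log y)/(2c)$ with $y=\max\{1,p\,u(1)/2\}$. If $c=0$, then $\Lambda(p)$ is zero for $p\le2/\gamma^2$ and infinite otherwise. Writing $q=p/(2p+1)$, set
\begin{equation}\label{eq:kappa}
F(p,\ell)=\frac{p-1-\ell}{2p+1}+\frac{q(1-q)\cV}{2},\qquad \kappa(\gamma,c)=\sup_{p\ge1}F\big(p,\Lambda(p)\big).
\end{equation}
We consider the \emph{power thresholds}
\begin{equation}\label{eq:Bpower}
B_i^{p,\ell}=\Big(n^{1+\ell}\,\widehat S_{i,k}^{\;p}\Big)^{1/(2p+1)},\qquad k=\lceil2p\rceil .
\end{equation}
Call $(p,\ell)$ \emph{admissible} if $p\ge1$, $\ell>\Lambda(p)$, and, when $c=0$, $p<2/\gamma^2$.

\begin{theorem}[\textbf{Exponent of the Minimal Risk}]\label{thm:exponent}
Suppose that $H\log n\to c\in[0,\infty]$. Then
\[
R_n^*=n^{-\kappa(\gamma,c)+o(1)},\qquad R_n^{or}=n^{-1/2-\cV/8+o(1)},
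\]
and the two exponents differ if and only if $c<\infty$. For admissible $(p,\ell)$, the threshold \eqref{eq:Bpower} has risk at most $n^{-F(p,\ell)+o(1)}$, and the supremum of $F(p,\ell)$ over admissible pairs is $\kappa(\gamma,c)$.
\end{theorem}

All our results hold along subsequences of $n$. Since every sequence $H_n$ has subsequences along which $H\log n$ converges in $[0,\infty]$, the theorem determines $\log R_n^*/\log n$ up to $o(1)$, uniformly in $H\in[0,\bar H]$.

\subsection{The Multifractal Random Walk}

At $H=0$, the factor $n^{o(1)}$ can be removed.

\begin{theorem}[\textbf{Exact Order under Multifractal Volatility}]\label{thm:mrw}
Let $H=0$. There is a constant $C$ such that, for all large $n$,
\[
C^{-1}n^{-8/(4+\gamma^2)^2}\le R_n^*\le C\,n^{-8/(4+\gamma^2)^2}.
\]
The upper bound is attained by the threshold
\[
B_i=n^{\gamma^2/(4+\gamma^2)}\;\widehat S_{i,k}^{\;2/(4+\gamma^2)},\qquad k=\lceil4/\gamma^2\rceil .
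\]
\end{theorem}

\begin{remark}
Here is the intuition for the shape of this threshold. Let $p=2/\gamma^2$. If the surrounding increments have variance about $S$, a burst produces an increment $y$ with a density of order $S^p|y|^{-2p-1}$. A jump produces it with density about $\lambda f(0)h$. The two are comparable when $|y|^{2p+1}\asymp nS^p$. Note also that intermittency raises the oracle exponent $1/2+\gamma^2/8$, because most intervals become quiet, while it lowers the attainable exponent $8/(4+\gamma^2)^2$.
\end{remark}

\section{A Data-Driven Implementation Scheme}\label{sec:impl}

The thresholds \eqref{eq:Bsqrt} and \eqref{eq:Bpower} do not involve $\lambda$ or $f$, but their tuning depends on $(\gamma,H)$. It is enough to estimate the function $v$ crudely at two scales.

Split the increments into $\lfloor n/k\rfloor$ consecutive blocks of $k$ increments, and let $RV_j$ be the sum of the squared increments in block $j$. With $z_0$ the upper quartile of the standard normal law, let $\hat v(k)$ be the sample median of
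\[
Q_j=\frac{\big(\log RV_{j+\lceil L\rceil}-\log RV_j\big)^2}{2z_0^2\log L},\qquad 1\le j\le\lfloor n/k\rfloor-\lceil L\rceil .
\]
Algorithm \ref{algo} defines a detector $d^\eps$. Its only input, apart from the data, is a tolerance $\eps\in(0,1)$.

\begin{algorithm}[h]
\caption{Roughness-Adaptive Threshold Algorithm}\label{algo}
\begin{algorithmic}
\State Set $\hat v_1=\hat v(\lceil L^4\rceil)$, $\hat v_2=\hat v(\lceil\sqrt n\,\rceil)$, and $\hat\tau=\hat v_1L\log L$;
\If{$\hat\tau\le1/\eps$}
\State Use the threshold \eqref{eq:Bsqrt} with $K=K(\hat\tau)+\eps$;
\Else
\State Set $\hat c=\log_+(\hat v_2/\hat v_1)$ and $\hat u(r)=\hat v_1e^{2\hat c(1-r)}$;
\State Obtain $\hat\cV$, $\hat\Lambda$, and $\hat F$ from \eqref{eq:Lambda}--\eqref{eq:kappa} with $\hat u$ in place of $u$;
\State Set $\hat\ell(p)=\eps+\eps\big\lceil\hat\Lambda((1+\eps)p)/\eps\big\rceil$;
\State Let $\hat p$ be the first maximizer of $\hat F(p,\hat\ell(p))$ on $\mathcal P=\{1,1+\eps,1+2\eps,\dots\}\cap[1,1/\eps]$;
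\State Use the threshold \eqref{eq:Bpower} with $(p,\ell)=(\hat p,\hat\ell(\hat p))$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Adaptation to Unknown Roughness}]\label{thm:adapt}
\leavevmode
\begin{enumerate}
\item[(i)] If $\tau_n\to\tau<1/\eps$, then $\limsup_nR(d^\eps)/R_n^*\le\sqrt{1+\eps}$.
\item[(ii)] If $H\log n\to c\in[0,\infty]$, then $\displaystyle\lim_{\eps\to0}\,\limsup_{n\to\infty}\frac{\log(R(d^\eps)/R_n^*)}{\log n}=0$.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}\label{sec:concl}

In the log S-fBM model with independent jumps, not knowing the volatility costs nothing to first order when $\tau=0$. It costs the factor $\sqrt{K(\tau)/3}$ when $\tau$ is finite, and an explicit power of $n$ when $H\log n$ stays bounded. In each case, local thresholds come arbitrarily close to the lower bound for all detectors, at the precision stated.

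Several questions remain. When $\tau_n\to\infty$ and $H\log n\to\infty$, we have shown that $R_n^*/R_n^{or}$ diverges more slowly than any power of $n$, but we have not found its order. We have not identified the constant in Theorem \ref{thm:mrw}. Our proofs use the independence of $\omega$ and $W$, and leverage may change the constants, because returns then carry direct information on the volatility. Finally, our results are asymptotic, and we have not studied finite-sample performance.

\appendix

\section{Proof of the Main Results}

Constants $C$, and those implicit in $\asymp$, may depend on $\gamma,\bar H,\lambda,f$ and on fixed exponents. They do not depend on $n$, $i$, $H$, or the scales $s,s'$. We take $n$ large and write $\phi_m$ for the $N(0,m)$ density.

\subsection{Preliminary Estimates}

For $s\le s'\le\infty$, let $M^{s,s'}$ be the measure built from $\omega_{s'}-\omega_s$ as in Assumption \ref{as:vol}. Put
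\[
M^s=M^{s,\infty},\qquad \mu_{s,s'}=e^sM^{s,s'}([0,e^{-s}]),\qquad \mu_s=\mu_{s,\infty}.
\]
Then $M(dt)=e^{\omega_s(t)-V(s)/2}M^s(dt)$ and $\Ex\mu_{s,s'}=1$. By \eqref{eq:cov}, $M^{s,s'}$ is stationary and independent of $\omega_s$, and its restrictions to sets at mutual distance at least $e^{-s}$ are independent.

We use three known facts. The theorem numbers refer to the arXiv versions.
\begin{itemize}
\item The expectation of a convex function of the total mass of a chaos increases with the covariance kernel (Kahane's inequality; \citealp[Theorem 2.1]{RV2014}).
\item For the kernel $w\log_+(1/|t|)$ with $w<2$, the mass of $[0,1]$ has finite moments of all orders in $(-\infty,2/w)$ \citep[Theorems 2.11 and 2.12]{RV2014}.
\item Let the kernel be $\gamma^2(\log(1/|t-t'|)+g(t,t'))$, where $g$ is a difference of covariances of continuous Gaussian fields. Then the mass $\mu$ of an interval satisfies $y^{2/\gamma^2}\Px(\mu>y)\to C\in(0,\infty)$ as $y\to\infty$ \citep[Theorem 1.1]{Wong2020}.
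\end{itemize}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] For each $a>0$, $\Ex\mu_{s,s'}^{-a}\le C$. If $p\ge1$ and $w<2/p$ are fixed and $v(s)\le w$, then $\Ex\mu_{s,s'}^p\le C$.
\item[(b)] If $H=0$ and $p=2/\gamma^2$, then $\Px(\mu_s>y)\asymp y^{-p}$ for $y\ge1$.
\item[(c)] Let $\xi$ be $\omega_s$, or $\omega_s-\omega_{s''}$ with $s''\le s$. Let $t$ belong to an interval $U$ of length at most $Ce^{-s}$, and put $O=\sup_U|\xi-\xi(t)|$. Then $\Ex O\le C\sqrt{v(s)}$ and, for $a,a'$ in a bounded set, $\Ex e^{a\xi(t)+a'O}\asymp\Ex e^{a\xi(t)}$.
\item[(d)] Uniformly in $a\in[0,1]$, $\Ex m_i^a\asymp h^ae^{-a(1-a)V(L)/2}$. Consequently, $r_n\ge C^{-1}n^{-3/4}$, and under the probability $d\Px^\natural=\sqrt{m_i}\,d\Px/\Ex\sqrt{m_i}$,
\begin{equation}\label{eq:tilt}
\Ex^\natural\exp\big(|\log(m_i/h)|/\sqrt L\big)\le C .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
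After time is rescaled by $e^s$, the covariance of $\omega_{s'}-\omega_s$ is at most $v(s)\log_+(1/|t|)$. The first two facts then give (a); for negative moments, apply Kahane's inequality to $(y+\eps)^{-a}$ and let $\eps\downarrow0$. If $H=0$ and $s'=\infty$, the rescaled kernel is $\gamma^2(\log(1/|t|)-\rho(t))$ for $|t|\le1$, so the third fact gives (b).

For (c), formula \eqref{eq:cov} yields
\begin{equation}\label{eq:vario}
\Ex(\xi(t')-\xi(t''))^2\le Cv(s)e^s|t'-t''| .
\end{equation}
Dudley's bound and Gaussian concentration give $\Ex O\le C\sqrt{v(s)}$ and $\Ex e^{|a'|O}\le C$, hence $\Ex e^{a'O}\asymp1$. Tilting by $e^{a\xi(t)}$ shifts $\xi-\xi(t)$ by a deterministic function that is bounded on $U$, again by \eqref{eq:vario}. This proves (c).

The variable $m_i$ lies between $he^{\omega_L(t_i)-V(L)/2\pm O}\,nM^L(I_i)$, so (a) and (c) give the moments in (d). Since $V(L)\le2L+C$, the choice $a=1/2$ bounds $r_n$, and $a=1/2\pm L^{-1/2}$ gives \eqref{eq:tilt}.
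\end{proof}

The next lemma explains why $\widehat S_{i,k}$ needs no truncation.

\begin{lemma}\label{lem:window}
Let $g_i$ be the geometric mean of $\{m_j:j\in\mathcal N_i\}$. For $0<a<k/2$,
\[
\Ex\big[\widehat S_{i,k}^{\,-a}\mid\omega,J\big]\le g_i^{-a}\,\Ex(\chi_k^2/k)^{-a}.
\]
\end{lemma}

\begin{proof}
A nonzero mean only decreases the Laplace transform of a squared Gaussian variable. By the convexity of $y\mapsto\log(1+e^y)$,
\[
\Ex\big[e^{-t\widehat S_{i,k}}\mid\omega,J\big]\le\prod_{j\in\mathcal N_i}(1+2tm_j/k)^{-1/2}\le(1+2tg_i/k)^{-k/2}.
\]
Integrate against $t^{a-1}dt/\Gamma(a)$.
\end{proof}

Missed jumps are always bounded in the same way. Suppose that $B_i$ depends only on $M$ and on the increments indexed by $\mathcal N_i$, and let $B_i^c$ be its value when the jumps are removed. The probability of a jump in $I_i$ together with a second jump in $I_i$ or in the window is $O(kh^2)$. Integrating over the size of a single jump, we get
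\begin{equation}\label{eq:miss}
\MD\le Ckh+2\lambda\max_i\Ex\Big[B_i^c\,\sup\big\{f(y):|y|\le B_i^c+\sqrt{m_i}|Z_i|\big\}\Big].
\end{equation}

\subsection{The Phase Transition}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:transition}(i)}]
Since $\tau<\infty$, eventually $n^{-2H}\le1/L$, that is, $H\ge\log L/(2L)$. Put $\delta=(k+2)h$ and $w=\gamma^2\delta^{2H}/(1-2H)$. If $H\le L^{-1/2}$, then $w\sim v(L)$. If $H>L^{-1/2}$, then both $wL\log L$ and $\tau_n$ tend to zero. Hence
\begin{equation}\label{eq:w}
wL\log L\to\tau,\qquad w/H\to0 .
\end{equation}
Let $\psi(t)=\gamma^2|t|^{2H}/(2H(1-2H))$, so that \eqref{eq:covH} equals $V(\infty)-\psi(t)$ for $|t|\le1$. We have $\psi(\delta)=w/(2H)$ and $\psi(\delta)-\psi(t)\le w\log(\delta/|t|)$ for $|t|\le\delta$. Let $U=\bigcup_{j\in\mathcal N_i}I_j$. The set $I_i\cup U$ has diameter $\delta$.

\emph{Missed jumps.} Let $\overline{\sigma^2}$ be the average of $\sigma^2$ over $U$. We use the inequality $(\overline{\sigma^2})^{1/2}\le(\sigma_{t_i}+\overline{\sigma^2}/\sigma_{t_i})/2$ and the identity $\Ex[\sigma_t^2/\sigma_{t_i}]=e^{\psi(t-t_i)/2}\Ex\sigma_0$. Together with Jensen's inequality, they give
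\[
\Ex B_i^c\le\sqrt{KLh}\;\Ex(\overline{\sigma^2})^{1/2}\le(1+o(1))\sqrt{KLh}\;\Ex\sigma_0 .
\]
The same argument with $I_i$ in place of $U$, and Jensen's inequality in the other direction, show that $\Ex\sqrt{m_i}\sim\sqrt h\,\Ex\sigma_0$. Also $\Ex\sigma_0=e^{-V(\infty)/8}=n^{o(1)}$, which proves the claim about $r_n$. For fixed $\eps>0$, the event $\{B_i^c+\sqrt{m_i}|Z_i|>\eps\}$ contributes at most $C\eps^{-1}\Ex[B_i^c(B_i^c+\sqrt{m_i}|Z_i|)]=O(hL)$ to \eqref{eq:miss}. As $f$ is continuous at $0$, we obtain $\MD\le(\sqrt K+o(1))r_n$.

\emph{False alarms.} Let $\bar\omega$ be the average of $\omega_\infty$ over $U$, and let $\Sigma(t,t')$ be the covariance of $\omega_\infty(t)-\bar\omega$ and $\omega_\infty(t')-\bar\omega$. For $t,t'\in I_i$,
\[
\Sigma(t,t')\le\psi(\delta)-\psi(t-t')+\frac1{|U|^2}\iint_{U^2}\big(\psi(\delta)-\psi(y-y')\big)\,dy\,dy' .
\]
Thus $\Sigma(t,t)\le w/H$ and $\Sigma(t,t')\le w\,(\log k+C+\log(h/|t-t'|))$. By Jensen's inequality, $g_i\ge he^{\bar\omega-V(\infty)/2}$. For a fixed $a>0$ and the integer $p=\lceil aL\rceil$, it follows that
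\begin{align*}
\Ex(m_i/g_i)^p&\le h^{-p}\int_{I_i^p}\exp\Big(\frac12\sum_{j,l\le p}\Sigma(y_j,y_l)\Big)dy\\
&\le\exp\Big(\frac{pw}{2H}+\frac{p^2w(\log k+C)}2\Big)\int_{[0,1]^p}\prod_{j<l}|y_j-y_l|^{-w}\,dy .
\end{align*}
By the inequality of arithmetic and geometric means, the last integrand is at most $p^{-1}\sum_j\prod_{l\ne j}|y_j-y_l|^{-pw/2}$. Since $pw\to0$, its integral is at most $(2^{pw/2}/(1-pw/2))^{p}=n^{o(1)}$. By \eqref{eq:w},
\[
\Ex(m_i/g_i)^p\le n^{a^2\tau/2+o(1)} .
\]
Moreover, $\Ex(\chi^2_k/k)^{-p}=\prod_{j\le p}(1-2j/k)^{-1}=n^{o(1)}$ and $\Ex Z_i^{2p}\le C(2p/e)^p$. Markov's inequality and Lemma \ref{lem:window} now give
\[
\FA\le\sum_i(KL)^{-p}\,\Ex Z_i^{2p}\;\Ex\big(m_i/\widehat S_{i,k}\big)^p\le n^{1+a\log(2a/(eK))+a^2\tau/2+o(1)} .
\]
Take $a=3/(2+x_\tau)$, so that $a\tau=x_\tau$ and $K(\tau)=2ae^{x_\tau}$. The exponent becomes $-1/2-a\log(K/K(\tau))+o(1)$. Hence $\FA=o(r_n)$.
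\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:transition}(ii)}]
The idea is to multiply the variance by about $e^x$ on $I_i$ while changing only $o(L)$ other increments. Choose $\eps\in(0,1)$ with $Ke^{-x}+x^2/\tau+2\eta+4\eps\le3$. Fix $i$, put $D=\log(L/\log L)$, and define
\[
G=\frac xD\int_{L-D}^L\frac{d_r\omega_r(t_i)}{v(r)},\qquad \theta(t)=\frac xD\int_{L-D}^L\rho\big(e^r(t-t_i)\big)\,dr .
\]
The Wiener integral $G$ is centered Gaussian, $\Ex[G\omega_s(t)]=\theta(t)$ for $s\ge L$, and
\[
\Var\,G\le\frac{x^2}{Dv(L)}=\Big(\frac{x^2}\tau+o(1)\Big)L .
\]
We have $0\le\theta\le x$, with $\theta\ge x(1-1/D)$ on $I_i$ and $\theta(t)=0$ for $|t-t_i|\ge e^Dh$. By the Cameron--Martin formula, for every functional $\Phi\ge0$,
\begin{equation}\label{eq:CM}
\Ex\,\Phi(M)=\Ex\big[\Phi(e^\theta M)\,e^{-G-\Var G/2}\big].
\end{equation}
Let $m_j'=\int_{I_j}e^\theta dM$. Then $m_j\le m_j'\le e^xm_j$, which implies $\phi_{m_j'}\ge e^{-x/2}\phi_{m_j}$ pointwise. Also $m_j'=m_j$ for all but at most $2e^D+2=o(L)$ indices.

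Write $\Pi(y)=\prod_{j\ne i}\phi_{m_j}(y_j-\Delta_jJ)$, and let $\FA_i$ and $\MD_i$ be the $i$th terms of $\FA$ and $\MD$. Applying \eqref{eq:CM} to the first of these, we obtain
\begin{align*}
n^{-\eta}\FA_i&\ge\Ex\int d_i(y)\,\Big\{n^{-\eta-o(1)}e^{-G-\Var G/2}\phi_{m_i'}(y_i)\Big\}\,\Pi(y)\,dy,\\
\MD_i&\ge\Ex\int(1-d_i(y))\,\Big\{\lambda he^{-\lambda h}(f*\phi_{m_i})(y_i)\Big\}\,\Pi(y)\,dy .
\end{align*}
Restrict both integrals to the event $E=\{m_i\le hn^\eps,\ G\le\eps L\}$ and to $|y_i|\le\sqrt{Km_iL}$. There, the second expression in braces is $(1+o(1))\lambda hf(0)$, uniformly. The first is at least
\[
n^{-\eta-\eps-x^2/(2\tau)+(1-\eps)/2-Ke^{-x}/2-o(1)}\ge n^{-1+\eps/2-o(1)},
\]
so it is the larger of the two. Adding the two inequalities and integrating out $\Pi$ gives
\[
\MD_i+n^{-\eta}\FA_i\ge(1-o(1))\,2\lambda hf(0)\sqrt{KL}\;\Ex[\sqrt{m_i};E]=(1-o(1))\,h\sqrt K\,r_n\,\Px^\natural(E).
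\]
Finally, the Cameron--Martin formula gives $\Ex^\natural e^{G/\sqrt L}\le e^{\Var G/(2L)+x/(2\sqrt L)}\le C$. Together with \eqref{eq:tilt}, this yields $\Px^\natural(E^c)\le Ce^{-\eps\sqrt L}$. Summing over $i$ proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:main}}]
For $\tau<\infty$, we have $K(\tau)e^{-x_\tau}+x_\tau^2/\tau=3$. Hence (ii) applies with $\eta=0$ to every $K<K(\tau)$. For $\tau=\infty$, it applies to every $K$ if $x$ is large. Part (i) gives the matching upper bound.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:oracle}}]
With $x=\eta=0$, the proof of (ii) involves no change of measure. It then holds for every sequence $H_n$, every $K<3$, and detectors that depend on $M$. This is the lower bound.

For the upper bound, take $B_i=\sqrt{m_i}\,y_i$ with $y_i^2=(3L-\log(m_i/h))_+$. Then $\Px(|Z_i|>y_i\mid M)\le e^{-y_i^2/2}\le\sqrt{m_i}/n$, so $\FA\le\Ex\sqrt{m_1}=o(r_n)$. By \eqref{eq:tilt}, under $\Px^\natural$ we have $y_i/\sqrt L\to\sqrt3$ in $L^2$ and $B_i+\sqrt{m_i}|Z_i|\to0$ in probability. Hence \eqref{eq:miss} with $k=1$ gives $\MD\le(\sqrt3+o(1))r_n$.
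\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:spurious}}]
Whenever Theorem \ref{thm:transition}(ii) applies with some $K>3$, it gives $\FA\ge(\sqrt K-\sqrt3-o(1))n^\eta r_n$. For $\tau>0$ we have $K(\tau)>3$, so it applies with some $\eta>0$. For $1\le\tau<\infty$, take $(K,x,\eta)=(3.01,\,0.7,\,0.505)$ and use $r_n=n^{-1/2+o(1)}$. For $\tau=\infty$, take $(K,x,\eta)=(4,2,1)$ and use $r_n\ge C^{-1}n^{-3/4}$.
\end{proof}

\subsection{The Multifractal Limit}

The next two lemmas bound the risk from above and below in terms of the tail of $\mu_s$.

\begin{lemma}\label{lem:upper}
Fix $p\ge1$ and $\ell\ge0$, and suppose that $\Px(\mu_L>y)\le Cn^\ell y^{-p}$ for all $y>0$. Then the threshold \eqref{eq:Bpower} has risk at most $Cn^{(1+\ell)/(2p+1)}h^qe^{-q(1-q)V(L)/2}$.
\end{lemma}

\begin{proof}
Write $B_i=\Theta\,\widehat S_{i,k}^{\,q}$ with $\Theta^{2p+1}=n^{1+\ell}$. Let $S=he^{\omega_L(t_i)-V(L)/2}$, and let $O$ be the supremum of $|\omega_L-\omega_L(t_i)|$ over the smallest interval containing $I_i$ and its window. For $j\in\mathcal N_i\cup\{i\}$, the variable $m_j$ lies between $Se^{\pm O}\mu^{(j)}$, where $\mu^{(j)}=nM^L(I_j)$.

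The window is at distance $h$ from $I_i$, so $\mu^{(i)}$ is independent of $(\omega_L,Z_i,\widehat S_{i,k})$. Therefore
\[
\Px(m_iZ_i^2>B_i^2)\le Cn^\ell\Theta^{-2p}\,\Ex\big[S^pe^{pO}\,\widehat S_{i,k}^{\,-2pq}\big].
\]
Since $2pq<p\le k/2$, Lemma \ref{lem:window} applies. By H\"older's inequality and Lemma \ref{lem:basic}(a), the geometric mean of the $\mu^{(j)}$ has bounded negative moments. Using $p-2pq=q$, $n^\ell\Theta^{-2p}=h\Theta$, and Lemma \ref{lem:basic}(c), we get
\[
\FA\le C\Theta\,\Ex[S^qe^{2pO}]\le C\Theta\,\Ex S^q .
\]
Jensen's inequality given $\omega_L$ shows that $\Ex B_i^c\le\Theta\,\Ex(Se^O)^q$. By \eqref{eq:miss}, $\MD\le Ch+C\Theta\,\Ex S^q$. Finally, $\Ex S^q=h^qe^{-q(1-q)V(L)/2}\ge C^{-1}h$.
\end{proof}

In the rest of this subsection, $s=L+\log3$, $T(y)=\Px(\mu_s>y)$, and
\[
S=he^{\omega_s(t_i)-V(s)/2},\qquad O=\sup_{I_i}|\omega_s-\omega_s(t_i)|,\qquad S_-=Se^{-O}/3,\qquad S_+=Se^O .
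\]
The law of $(S,O)$ does not depend on $i$. Fix $\delta\in(0,1)$ such that $f\ge f(0)/2$ on $[-2\delta,2\delta]$.

\begin{lemma}\label{lem:lower}
Let $b$ be a function of $(S,O)$ with values in $[0,\delta]$. Suppose that $T(y)\le Ay^{-p'}$ for all $y>0$, where $p'\ge1$ is fixed. Then
\[
R_n^*\ge C^{-1}\,\Ex\min\big\{b,\ nT(b^2/S_-)\big\}-CnA\,\Ex\big[S_+^{p'};\,b>0\big].
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be generated by $\omega_s$ and by the increments other than the $i$th. Put $Y=\sqrt{m_i}|Z_i|$ and
\[
g(y)=\Ex[\phi_{m_i}(y)\mid\mathcal G],\qquad \pi=\Px(m_i\le\delta^2\mid\mathcal G),\qquad \pi'=\Px(Y>\delta\mid\mathcal G).
\]
Since $\Px(|Z_i|>1)\ge1/4$, we have $1-\pi\le4\pi'$. The $M^s$-mass of the middle third of $I_i$ is independent of $\mathcal G$. Hence $m_i$ is at least $S_-$ times a copy of $\mu_s$ that is independent of $\mathcal G$, and
\[
\Px(Y>b\mid\mathcal G)\ge T(b^2/S_-)/4 .
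\]

For $m\le\delta^2$ and $|y|\le\delta$, we have $f*\phi_m(y)\ge f(0)/4$. Comparing no jump with one jump, the conditional error probability of any $d_i$ given $\mathcal G$ is therefore at least
\[
C^{-1}\pi\int_{|y|\le\delta}\min\{g(y),h\}\,dy .
\]
The function $g$ is even and nonincreasing in $|y|$. Hence either $g\ge h$ on $[-b,b]$, or $g\le h$ outside this interval. The integral is thus at least $\min\{hb,\ \Px(b<Y\le\delta\mid\mathcal G)\}$. It follows that the conditional error probability is at least
\[
C^{-1}\Big(\min\{hb,\ T(b^2/S_-)/4\}-5\pi'\Big)\mathbf 1_{\{b>0\}} .
\]
Finally, $m_i\le S_+\bar\mu$, where $\bar\mu$ is an average of three copies of $\mu_s$ and is independent of $\omega_s$. Thus $\Px(Y>\delta\mid\omega_s)\le CAS_+^{p'}$. Take expectations and sum over $i$.
\end{proof}

We next estimate this tail.

\begin{lemma}\label{lem:tail}
Suppose that $HL\to c$, and let $s_0\in\{L,\,L+\log3\}$.
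\begin{enumerate}
\item[(a)] Let $p\ge1$, with $p<2/\gamma^2$ if $c=0$. Then $\Ex\mu_{s_0}^p\le n^{\Lambda(p)+o(1)}$.
\item[(b)] Let $c<\infty$, $a>0$, and $p\,u(1+a)\ge2$. Put $\cW=\int_1^{1+a}u(r)dr$ and
\[
y_*=(p-\tfrac12)\cW-a,\qquad z_*=\tfrac12p^2\cW-a .
\]
Then, for every $\eps>0$ and all large $n$, $\Px(\mu_{s_0}>n^{y_*-\eps})\ge n^{-z_*-\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a>0$ and $p\ge1$. Let $\nu=\lceil e^{\sqrt L}\rceil$, $s_j=s_0+j\log\nu$, $j_n=\lfloor aL/\log\nu\rfloor$, and $s'=s_{j_n}$. For $s''\in\{s',\infty\}$, put $A_j=\Ex\mu_{s_j,s''}^p$.

For $j<j_n$, split $[0,e^{-s_j}]$ into $\nu$ equal cells, and let $G_l$ be the supremum of the density of $M^{s_j,s_{j+1}}$ on cell $l$. Then
\[
\mu_{s_j,s''}\le\nu^{-1}\sum_lG_l\,\mu^{(l)},
\]
where the $\mu^{(l)}$ are copies of $\mu_{s_{j+1},s''}$ that are independent of the $G_l$. Those with even $l$ are mutually independent, and so are those with odd $l$. Rosenthal's inequality states that $\Ex(\sum Y_l)^p\le C(\sum\Ex Y_l^p+(\sum\Ex Y_l)^p)$ for independent $Y_l\ge0$. We apply it to each parity class, given the $G_l$, and then use Jensen's inequality and Lemma \ref{lem:basic}(c). This gives
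\[
A_j\le Ce^{p(p-1)(V(s_{j+1})-V(s_j))/2}\big(\nu^{1-p}A_{j+1}+1\big)\le Ce^{\Lambda_j}\big(A_{j+1}+\nu^{p-1}\big),
\]
where $\Lambda_j=(p-1)\int_{s_j}^{s_{j+1}}(pv(r)/2-1)_+dr$. There are $O(\sqrt L)$ steps and $\nu=n^{o(1)}$. Iterating, we find
\begin{equation}\label{eq:rec}
\log A_0\le L(p-1)\int_1^{1+a}\Big(\frac{p\,u(r)}2-1\Big)_+dr+\log(1+A_{j_n})+o(L).
\end{equation}

(a) If $c=0$, use Lemma \ref{lem:basic}(a). If $c>0$, take $s''=\infty$ and choose $a$ with $p\,u(1+a)<2$. Then $A_{j_n}\le C$ by Lemma \ref{lem:basic}(a), and \eqref{eq:rec} is the claim.

(b) Since $y_*$ and $z_*$ are continuous in $p$, we may assume that $p\,u(1+a)>2$. Take $s''=s'$, so that $A_{j_n}=1$. Split $[0,e^{-s_0}]$ into $\nu^{j_n}=n^{a+o(1)}$ cells of length $e^{-s'}$. For $p'$ near $p$,
\[
\Ex\mu_{s_0,s'}^{p'}=n^{\Psi(p')+o(1)},\qquad \Psi(p')=(p'-1)(p'\cW/2-a).
\]
Indeed, the upper bound is \eqref{eq:rec}. The lower bound follows from $(\sum y_l)^{p'}\ge\sum y_l^{p'}$, applied to the masses of the cells, and from Lemma \ref{lem:basic}(c).

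We now use the change of measure from the G\"artner--Ellis theorem. Under the law tilted by $\mu_{s_0,s'}^p$, Chernoff's bound shows that $L^{-1}\log\mu_{s_0,s'}\to\Psi'(p)=y_*$ in probability. Since $p\Psi'(p)-\Psi(p)=z_*$, for every $\eps'>0$,
\[
\Px\big(\mu_{s_0,s'}\ge n^{y_*-\eps'}\big)\ge n^{-z_*-p\eps'-o(1)} .
\]
It remains to add the scales beyond $s'$. We have $\mu_{s_0}\ge\mu_{s_0,s'}\min_le^{-2O_l}\mu^{(l)}$. Here $O_l$ is the oscillation of $\omega_{s'}-\omega_{s_0}$ on cell $l$, as in Lemma \ref{lem:basic}(c), and $\mu^{(l)}$ is a copy of $\mu_{s'}$. Each $e^{-2O_l}\mu^{(l)}$ has bounded negative moments of every order. By a union bound, the minimum exceeds $n^{-\eps'}$ outside an event whose probability is smaller than any power of $n$. Taking $\eps'$ small completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exponent}}]
Note that $V(L)/L\to\cV$. Proposition \ref{prop:oracle} and Lemma \ref{lem:basic}(d) give the oracle exponent. Lemmas \ref{lem:upper} and \ref{lem:tail}(a), with Markov's inequality, give the risk bound for admissible pairs. By continuity, the supremum of $F$ over these pairs is $\kappa$. If $c=\infty$, then $\cV=0$ and $\kappa=1/2$, and the lower bound follows from $R_n^*\ge R_n^{or}$. From now on, let $c<\infty$.

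\emph{The optimal $p$.} Wherever $\Lambda(p)$ is finite, define
\[
\alpha=1+(\tfrac12-q)\cV,\qquad \beta=\frac{p\alpha-1-\Lambda(p)}{2p+1}.
\]
Direct computation gives
\[
F(p,\Lambda(p))=\beta+\frac{q^2\cV}2,\qquad \alpha-2\beta=\frac{\alpha+2+2\Lambda(p)}{2p+1}>0,\qquad
\frac{d}{dp}F(p,\Lambda(p))=\frac{\alpha-2\beta-\Lambda'(p)}{2p+1}.
\]

Suppose that $c>0$. Then $\Lambda$ is $C^1$, vanishes on $[1,2/u(1)]$, and grows quadratically. The supremum in \eqref{eq:kappa} is thus attained at some $p>2/u(1)$ with $\Lambda'(p)=\alpha-2\beta$. Define $a>0$ by $p\,u(1+a)=2$. In the notation of Lemma \ref{lem:tail}(b), $y_*=\Lambda'(p)$ and $z_*=py_*-\Lambda(p)$.

Suppose that $c=0$. Then the supremum is attained at $p=2/\gamma^2$. For every $a>0$, we have $y_*=(1-\gamma^2/2)a$ and $z_*=py_*$, and we choose $a$ so that $y_*=\alpha-2\beta$.

In both cases,
\begin{equation}\label{eq:saddle}
y_*=\alpha-2\beta,\qquad z_*=1+\beta,\qquad \kappa=\beta+q^2\cV/2 .
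\end{equation}
Since $z_*-y_*=(p-1)^2\cW/2\ge0$, we have $3\beta\ge\alpha-1>0$. Since the maximizer $p$ is finite, \eqref{eq:kappa} also shows that $\kappa<1/2+\cV/8$.

\emph{The lower bound.} For small $\eps>0$, let
\[
E=\{|\log S+\alpha L|\le1,\ O\le\eps L\},\qquad b=n^{-\beta-2\eps}\,\mathbf 1_E .
\]
The variable $\log S$ is normal with mean $-L-V(s)/2$ and variance $V(s)$, and $\Px(O>\eps L)$ is smaller than any power of $n$. Hence $\Px(E)=n^{-q^2\cV/2+o(1)}$. On $E$, we have $b^2/S_-\le n^{y_*-\eps}$. By Lemma \ref{lem:tail}(b) and \eqref{eq:saddle}, $nT(b^2/S_-)\ge n^{-\beta-\eps}$ there. The first term in Lemma \ref{lem:lower} is therefore $C^{-1}n^{-\beta-2\eps}\Px(E)$.

For the second term, take $p'=p$ if $c>0$ and $p'=p-\eps$ if $c=0$. By Lemma \ref{lem:tail}(a), we may take $A=n^{\Lambda(p)+o(1)}$. The second term is then at most
\[
n^{1+\Lambda(p)-p\alpha+C\eps}\,\Px(E)=n^{-(2p+1)\beta+C\eps}\,\Px(E),
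\]
with $C$ independent of $\eps$. Since $\beta>0$, it is negligible for small $\eps$. Thus $R_n^*\ge n^{-\kappa-2\eps-o(1)}$, and we let $\eps\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mrw}}]
Let $p=2/\gamma^2$, so that $q=2/(4+\gamma^2)$. Then $V(s)=\gamma^2L+O(1)$, the same holds for $V(L)$, and
\[
\kappa=F(p,0)=\frac{p-1}{2p+1}+\frac{p+1}{(2p+1)^2}=2q^2=\frac8{(4+\gamma^2)^2}.
\]
The upper bound follows from Lemma \ref{lem:basic}(b) and Lemma \ref{lem:upper} with $\ell=0$.

For the lower bound, take $\alpha$ and $\beta>0$ from the previous proof, fix $\eps\in(0,\beta/2)$, and let
\[
E=\{|\log S+\alpha L|\le\eps L,\ O\le\eps L\},\qquad b=(nS_-^p)^{1/(2p+1)}\,\mathbf 1_E .
\]
On $E$, we have $b\le n^{-\beta+\eps}$, and $b^2\ge S_-$ because $S_-\le1$. Lemma \ref{lem:basic}(b) gives
\[
nT(b^2/S_-)\ge C^{-1}nS_-^pb^{-2p}=C^{-1}b
\]
on $E$. On the same event, $nS_+^p=3^pe^{2pO}b^{2p+1}\le Cn^{-2p(\beta-2\eps)}\,b$. Lemma \ref{lem:lower}, with $p'=p$ and $A=C$, therefore yields
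\[
R_n^*\ge C^{-1}\Ex b\ge C^{-1}n^{1/(2p+1)}\,\Ex[S^qe^{-qO};E].
\]
Under the law tilted by $S^q$, the variable $\log S$ has mean $-\alpha L+O(1)$ and variance of order $L$, and $O$ has a bounded exponential moment. Hence $\Ex[S^q;E^c]=o(\Ex S^q)$. By Lemma \ref{lem:basic}(c), the last display is at least $C^{-1}n^{1/(2p+1)}\Ex S^q\asymp n^{-\kappa}$.
\end{proof}

\subsection{The Data-Driven Detector}

\begin{lemma}\label{lem:est}
Let $k$ be $\lceil L^4\rceil$ or $\lceil\sqrt n\,\rceil$, and put $s=\log(n/k)$. For every $\eps'>0$ and all large $n$,
\[
\Px\big(|\hat v(k)-v(s)|>\eps'(v(s)+L^{-2})\big)\le n^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{One pair of blocks.} First remove the jumps. Let $a_j$ be the left endpoint of block $j$. Then
\[
\log RV_j=-s-V(s)/2+\omega_s(a_j)+e_j,\qquad |e_j|\le O+|\log\mu|+\Big|\log\sum_l\pi_lZ_l^2\Big| .
\]
Here $O$ is the oscillation of $\omega_s$ on the block, $\mu$ is a copy of $\mu_s$, and the weights $\pi_l$ are proportional to the $m_l$ in the block and sum to one.

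We claim that $e_j=O_P(\sqrt{v(s)}+1/L)$. All three terms are tight; for the last, note that $\sum\pi_lZ_l^2$ has mean one and its logarithm is at least $\sum\pi_l\log Z_l^2$. It thus suffices to consider subsequences along which $v(s)\to0$. Then $\Ex O\le C\sqrt{v(s)}$ and
\[
\Var\,\mu\le\iint_{[0,1]^2}|t-t'|^{-v(s)}dt\,dt'-1\le Cv(s).
\]
The same kernel bound gives $\Ex\sum_l(e^sM^s(I_l))^2\le Ck^{v(s)-1}\le CL^{-2}$. Hence $\sum\pi_l^2=O_P(L^{-2})$ and $\sum\pi_lZ_l^2=1+O_P(1/L)$, which proves the claim.

Put $s_1=s-\log\lceil L\rceil$. By \eqref{eq:cov}, the variance of $\omega_s(a_{j+\lceil L\rceil})-\omega_s(a_j)$ is $2\int_{s_1}^sv(r)dr+O(v(s_1))$. This is $(2+o(1))v(s)\log L$ if $H\le L^{-1/2}$. If $H>L^{-1/2}$, both this variance and $v(s)$ are $o(L^{-2})$. Consequently, with $Z$ standard normal,
\begin{equation}\label{eq:Q}
Q_j=v(s)Z^2/z_0^2+o_P\big(v(s)+L^{-2}\big).
\end{equation}

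\emph{Concentration.} Let $Q_j'$ be the jump-free $Q_j$ computed with $M^{L/4}$ in place of $M$. A pair of blocks lies in an interval of length at most $CLn^{-1/2}$. By \eqref{eq:vario} and Gaussian concentration, outside an event of probability $o(n^{-2})$ the oscillation of $\omega_{L/4}$ on all these intervals is at most $n^{-1/10}$. Then $|\sqrt{Q_j}-\sqrt{Q_j'}|\le Cn^{-1/10}$ for all $j$. In particular, $Q_j'$ also satisfies \eqref{eq:Q}.

The median of $Z^2/z_0^2$ is one. Hence the probability that $Q_j'$ exceeds $v(s)+\frac{\eps'}2(v(s)+L^{-2})$ stays below a constant smaller than $1/2$, and so does the probability that it is less than $v(s)-\frac{\eps'}2(v(s)+L^{-2})$. The $Q_j'$ are identically distributed, and those whose blocks are at mutual distance at least $2n^{-1/4}$ are independent. We can therefore split them into at most $n$ classes, each consisting of at least $C^{-1}n^{1/4}$ independent variables. By Hoeffding's inequality, both empirical frequencies stay below a constant smaller than $1/2$, outside an event of probability $o(n^{-2})$.

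Finally, $\Px(N_1>L)=o(n^{-2})$, and $L$ jumps alter at most $2L$ of the $Q_j$, whose number is at least $\sqrt n/2$. The claim for the median follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:adapt}}]
By Lemma \ref{lem:est} and a diagonal argument, there are events $\Omega_n$ with $\Px(\Omega_n^c)\le2n^{-2}$ on which $|\hat v(k)-v(s)|=o(v(s)+L^{-2})$ uniformly, for both values of $k$. The complement contributes at most $2/n=o(r_n)$ to the risk, so we work on $\Omega_n$. As in \eqref{eq:w}, $\tau_n\to\tau\in[0,\infty]$ implies $\hat\tau\to\tau$.

If $\tau<\infty$, the constant $K(\hat\tau)+\eps$ eventually lies between $K(\tau)+\eps/2$ and $K(\tau)+2\eps$. We bound the false alarms using the smaller constant and the missed jumps using the larger one. By Theorem \ref{thm:transition}(i), the first branch of the algorithm contributes at most $(\sqrt{K(\tau)+2\eps}+o(1))r_n$. Since $K(\tau)\ge3$, this proves (i). If $\tau=\infty$, the first branch is eventually not used. Passing to subsequences along which $\tau_n$ converges, it remains to treat the second branch in (ii).

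If $c=\infty$, then $\hat v_1\to0$, so $\hat\ell=\eps$ on $\mathcal P$. The function $\hat F(p,\eps)$ increases with $p$, so $\hat p=\max\mathcal P$. The pair $(\max\mathcal P,\eps)$ is admissible, and $F(\max\mathcal P,\eps)\to1/2=\kappa$ as $\eps\to0$.

Now let $c<\infty$ and $1+\eps<2/\gamma^2$. Then $\hat v_1\to u(1)$ and $\hat v_2\to u(1/2)$, so $\hat c\to c$ and $\hat\cV\to\cV$. Moreover, $\hat\Lambda(p')\to\Lambda(p')$ in $[0,\infty]$ for each $p'\ge1$, except possibly when $c=0$ and $p'=2/\gamma^2$. Eventually $\hat\ell(1)=\eps$, so comparison with $p=1$ shows that $\hat\ell(\hat p)$ is bounded. Thus $(\hat p,\hat\ell(\hat p))$ takes values in a fixed finite set.

For large $n$, each value $(p,\ell)$ that is taken is admissible. If $c>0$, this holds because $\ell\ge\eps+\hat\Lambda((1+\eps)p)$ and $\Lambda$ is nondecreasing. If $c=0$, it holds because the boundedness of $\ell$ forces $(1+\eps)p\le2/\gamma^2$. By the definition of $\hat p$, each such value also satisfies
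\[
F(p,\ell)\ge\max_{p'}F\big(p',\,\Lambda((1+\eps)p')+2\eps\big)-o(1).
\]
The maximum is over $p'\in\mathcal P$, subject to $(1+\eps)p'<2/\gamma^2$ if $c=0$, and it tends to $\kappa$ as $\eps\to0$. The number of errors made by the second branch is at most the total made by these finitely many fixed thresholds. Theorem \ref{thm:exponent} now gives (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bacry et~al.(2001)]{BDM2001}
Bacry, E., Delour, J., and Muzy, J.-F. (2001). Multifractal random walk. \emph{Physical Review E} 64, 026103.

\bibitem[Bacry and Muzy(2003)]{BM2003}
Bacry, E. and Muzy, J.-F. (2003). Log-infinitely divisible multifractal processes. \emph{Communications in Mathematical Physics} 236, 449--475.

\bibitem[Barral and Jin(2014)]{BJ2014}
Barral, J. and Jin, X. (2014). On exact scaling log-infinitely divisible cascades. \emph{Probability Theory and Related Fields} 160, 521--565.

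\bibitem[Bibinger and Sonntag(2023)]{BS2023}
Bibinger, M. and Sonntag, M. (2023). Testing for jumps in processes with integral fractional part and jump-robust inference on the Hurst exponent. arXiv:2305.01751.

\bibitem[Boniece et~al.(2023)]{BFLH2023}
Boniece, B.~C., Figueroa-L\'opez, J.~E., and Han, Y. (2023). Data-driven fixed-point tuning for truncated realized variations. arXiv:2311.00905.

\bibitem[Christensen et~al.(2014)]{COP2014}
Christensen, K., Oomen, R.~C.~A., and Podolskij, M. (2014). Fact or friction: Jumps at ultra high frequency. \emph{Journal of Financial Economics} 114, 576--599.

\bibitem[Duvernet et~al.(2010)]{DRR2010}
Duvernet, L., Robert, C.~Y., and Rosenbaum, M. (2010). Testing the type of a semi-martingale: It\^o against multifractal. \emph{Electronic Journal of Statistics} 4, 1300--1323.

\bibitem[Figueroa-L\'opez et~al.(2018)]{FLLN2018}
Figueroa-L\'opez, J.~E., Li, C., and Nisen, J. (2018). Optimal iterative threshold-kernel estimation of jump diffusion processes. arXiv:1811.07499.

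\bibitem[Figueroa-L\'opez and Mancini(2019)]{FLM2019}
Figueroa-L\'opez, J.~E. and Mancini, C. (2019). Optimum thresholding using mean and conditional mean squared error. \emph{Journal of Econometrics} 208, 179--210.

\bibitem[Figueroa-L\'opez and Nisen(2013)]{FLN2013}
Figueroa-L\'opez, J.~E. and Nisen, J. (2013). Optimally thresholded realized power variations for L\'evy jump diffusion models. \emph{Stochastic Processes and their Applications} 123, 2648--2677.

\bibitem[Gatheral et~al.(2018)]{GJR2018}
Gatheral, J., Jaisson, T., and Rosenbaum, M. (2018). Volatility is rough. \emph{Quantitative Finance} 18, 933--949.

\bibitem[Kahane(1985)]{Kahane1985}
Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Annales des Sciences Math\'ematiques du Qu\'ebec} 9, 105--150.

\bibitem[Lee and Mykland(2008)]{LeeMykland2008}
Lee, S.~S. and Mykland, P.~A. (2008). Jumps in financial markets: A new nonparametric test and jump dynamics. \emph{Review of Financial Studies} 21, 2535--2563.

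\bibitem[Mancini(2009)]{Mancini2009}
Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scandinavian Journal of Statistics} 36, 270--296.

\bibitem[Rhodes and Vargas(2014)]{RV2014}
Rhodes, R. and Vargas, V. (2014). Gaussian multiplicative chaos and applications: A review. \emph{Probability Surveys} 11, 315--392. arXiv:1305.6221.

\bibitem[Wong(2020)]{Wong2020}
Wong, M.~D. (2020). Universal tail profile of Gaussian multiplicative chaos. \emph{Probability Theory and Related Fields} 177, 711--746. arXiv:1902.04054.

\bibitem[Wu et~al.(2022)]{WMB2022}
Wu, P., Muzy, J.-F., and Bacry, E. (2022). From rough to multifractal volatility: The log S-fBM model. \emph{Physica A} 604, 127919. arXiv:2201.09516.

\end{thebibliography}

\end{document}
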